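# The Gap Between Precision Size and Circuit Size in Deep ReLU Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

He and Papakonstantinou (2024) measure a ReLU network by its *precision size*, the total number of bits in its weights. They show that this measure agrees with circuit size, up to a constant, on almost every boolean function. We ask whether it agrees on *each* function. We obtain three results, using networks whose weights are all $\pm1$.

(1) Integers and integer matrices can be multiplied in linear precision size. This gives an unconditional quadratic gap between planar networks and planar circuits.

(2) Every RAM algorithm with running time $T$ has networks of precision size $\tilde O(T^{3/2})$. The construction gives an unconditional gap of exponent $3/2$ when outputs may not be wired to later inputs.

(3) In the unrestricted models the gap is at most quadratic, and under the $k$-Cycle Hypothesis for circuits the exponent 2 is optimal. The reason is that directed $k$-cycles can be detected in near-linear precision size. The same method solves Max-3-SAT in precision size $2^{2n/3}\mathrm{poly}(n)$.

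## 1. Introduction

A ReLU network with long weights can be much smaller than any circuit for the same function. He and Papakonstantinou (2024) compute every $n$-ary boolean function with $O(2^{n/2})$ edges, far below Shannon's $2^n/n$. To remove this advantage they charge for every bit of every weight, and they prove that Shannon's bound then returns. Their informal conclusion is that networks measured in this way are as powerful as circuits of equal size.

The formal theorem behind this conclusion is a counting argument. It concerns functions without structure, for which the cost of computing is the cost of describing. This leaves the following question.

*If a particular function has a network of precision size $s$, how large a circuit may it need?*

The answer is polynomial in $s$, by the simulation in their Section 6, so the question is about the exponent. Precision size charges for the weights but not for the values that travel along the edges. A chain of $\ell$ doublings creates an $\ell$-bit number, which every later neuron can use at the price of one edge. We show that the cost of long arithmetic can be shared in this way.

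**Theorem 1** (informal). *Networks with weights $\pm1$ multiply two $n$-bit integers with $O(n)$ edges, and two integer matrices with a number of edges linear in the length of the output. The first network can be made planar, whereas planar circuits need size $\Omega(n^2)$.*

No linear-size circuits are known for either problem. Packing many numbers into one long integer is a classical source of speed in unit-cost machines (Hartmanis & Simon, 1974; Schönhage, 1979), and addition machines multiply in linearly many steps (Floyd & Knuth, 1990). These machines can branch on a comparison. A network imitates a branch with a large constant, and the usual bit extractors spend a long weight on every extracted bit (Vardi et al., 2022; He & Papakonstantinou, 2024). They therefore have quadratic precision size. Long weights can be replaced by extra layers (Vardi et al., 2022; Ou et al., 2024), but doing so for each weight separately does not lower this cost.

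Our networks hold a bit at one of two levels, $\{0,1\}$ or $\{0,H\}$ for a huge $H$. Comparisons are cheap when their result is wanted at the low level. Branching is cheap when its condition is available at the high level. The key step raises many bits together, at constant cost per bit. For this we use the base-4 stack code of Siegelmann and Sontag (1995).

**Theorem 2** (informal). *A network with weights $\pm1$ can read or write a memory of $N$ bits with $O(\sqrt N)$ edges per access. Hence it simulates $T$ steps of a RAM with $\tilde O(T^{3/2})$ edges. If outputs may not be wired to later inputs, some functions of precision size $s$ need circuits of size $\Omega(s^{3/2})$.*

For circuits we know of no simulation of RAMs with exponent below 2. A single square-root lookup with long weights is known (Koiran, 1996; Bartlett et al., 1998), and it is the mechanism behind the $O(2^{n/2})$ bound above. Theorem 2 shows that its advantage survives the charge for precision when the table is used repeatedly.

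**Theorem 3** (informal). *Precision size $s$ implies circuit size $O(s^2)$. For every fixed $k$, directed $k$-cycles in graphs with $m$ arcs can be detected in precision size $\tilde O(m)$. Thus the exponent 2 is optimal, unless the $k$-Cycle Hypothesis fails for circuits.*

The known algorithms for this problem have exponents that tend to 2 as $k$ grows (Yuster & Zwick, 2004; Lincoln & Vyas, 2020). We also determine the role of depth. With weights $\pm1$, fan-in two and depth $L=s^\alpha$, circuits of size $O(sL)$ suffice, and under the same hypothesis this exponent is optimal for every $0<\alpha\le1$.

The lower bound in Theorem 3 is conditional. Any unconditional polynomial gap would give a superlinear circuit lower bound for a polynomial-time function (see the end of Section 6). All our network constructions are unconditional. Unconditional advantages of analog neurons are known in other settings, such as sigmoid networks of constant depth or with unrestricted weights; see Li et al. (2026).

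Two comments relate these results to machine learning. First, quantizing the weights does not by itself make exact inference cheap. Under the usual $k$-Cycle Hypothesis, evaluating a $\pm1$ network on one boolean input takes essentially quadratic time. Second, our networks depend on exact arithmetic. We make no claim that they can be trained or run in floating point.

Section 2 fixes the models and Section 3 builds the gadgets. Sections 4, 5 and 6 prove the three theorems, and Section 7 lists open questions.

## 2. Definitions and Notation

We write $\sigma(z)=\max(z,0)$, and $[E]\in\{0,1\}$ for the truth value of $E$. Logarithms are binary, and $\tilde O$ hides polylogarithmic factors. Hidden constants and polylogarithmic factors may depend on the fixed parameters $k$ and $h$.

### 2.1. Networks and Circuits

A *ReLU network* is a weighted directed acyclic graph whose sources are input bits or the constants $0,1$. Every other node is a neuron, and its value is $\sigma$ of the weighted sum of its predecessors. The network computes $f:\{0,1\}^n\to\{0,1\}^t$ if its $t$ output neurons equal $f(x)$ exactly for every $x$. Its *size* is its number of edges, and its *depth* is the length of its longest path.

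**Definition 2.1** (He & Papakonstantinou, 2024). If edge $e$ has weight $p_e/q_e$ in lowest terms, with $q_e>0$, the *precision size* of the network is
$$\sum_e\big(\lceil\log(|p_e|+1)\rceil+\lceil\log(q_e+1)\rceil\big).$$

**Definition 2.2.** A *unit network* is a ReLU network with fan-in at most two and all weights in $\{-1,1\}$.

The precision size of a unit network is twice its size. *Circuits* are boolean circuits of fan-in at most two, measured by their number of gates.

A network or circuit is *planar* if its graph is planar, with one node for each input bit. When inputs and outputs are divided into rounds, it is *causal* if no path leads from an input to an output of an earlier round.

### 2.2. The $k$-Cycle Hypothesis

For fixed $k\ge3$, the input of $k$-Cycle is a list of $m$ arcs, with vertex names of $\lceil\log 2m\rceil$ bits. The output says whether there is a simple directed cycle of length $k$.

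**Hypothesis 2.3** (Ancona et al., 2019). *For every $\varepsilon>0$ there is a $k$ such that no word-RAM algorithm solves $k$-Cycle in time $O(m^{2-\varepsilon})$.*

The *circuit version* says the same about circuits of size $O(m^{2-\varepsilon})$. We treat the two as separate assumptions, since circuits are non-uniform but have no random access.

## 3. Gadgets for Unit Networks

**Fact 3.1.** *The following have unit networks of constant size:*

1. *$\sigma(\sum_i a_iu_i)$, for constantly many nodes $u_i$ and constant integers $a_i$;*
2. *every boolean gate;*
3. *the product $cv$, given nodes with values $v$, $H$ and $Hc$, where $0\le v\le H$ and $c\in\{0,1\}$.*

*Proof.* Node values are nonnegative, so $u+v=\sigma(u+v)$ and $2u=\sigma(u+\sigma(u))$. For (1), form the positive and negative parts separately and subtract once. For (2), use $\neg u=\sigma(1-u)$ and $u\wedge v=\sigma(u+v-1)$. For (3), use $cv=\sigma(v+Hc-H)$. □

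In particular, size $O(\ell)$ suffices to create $2^\ell$, or to pack $\ell$ bits into an integer by Horner's rule.

Part (3) needs the raised bit $Hc$. Raising one bit by repeated doubling costs $\log H$. The next lemma raises $\Theta(\log H)$ bits at the same cost.

**Lemma 3.2** (raising). *Let $H=4^\ell$. A unit network of size $O(\ell)$ maps bits $c_1,\dots,c_\ell$ to $H,Hc_1,\dots,Hc_\ell$.*

**Algorithm 1** Raising $\ell$ bits

```
H := 1;  V := 0
for i := 1 to ℓ do
    H := 4H;  V := 4V + 2c_i
for i := 1 to ℓ do
    h_i := σ(4V − H) − σ(4V − 2H)
    V := 4V − 2h_i
output H, h_1, ..., h_ℓ
```

*Proof.* Put $V_i=H\sum_{j>i}2c_j4^{i-j}$. Then $0\le V_i<H$ and $4V_{i-1}=2Hc_i+V_i$. The first loop of Algorithm 1 computes $H$ and $V_0$.

Suppose iteration $i$ of the second loop starts with $V=V_{i-1}$. If $c_i=0$, then $4V<H$ and $h_i=0$. If $c_i=1$, then $4V\ge2H$ and $h_i=H$. In both cases the iteration ends with $V=V_i$. All assigned values are nonnegative, so each iteration has constant size by Fact 3.1. □

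This decoder uses the gaps in the base-4 code. The result of a computation has no such gaps, but its bits are needed only at the low level, where integrality supplies the margin. We extract them with the tent map, as in Telgarsky (2016) and Vardi et al. (2022).

**Lemma 3.3** (unpacking). *A unit network of size $O(\ell)$ maps a node with integer value $V=(b_1\dots b_\ell)_2$ to the bits $b_1,\dots,b_\ell$.*

**Algorithm 2** Unpacking an $\ell$-bit integer

```
Q := 2^(ℓ+1);  z := 2V + 1;  b_0 := 0
for i := 1 to ℓ do
    u := σ(2z − Q)
    g := u − σ(u − 1)
    b_i := b_(i−1) XOR g
    z := 2z − 2u
output b_1, ..., b_ℓ
```

*Proof.* We claim that before iteration $i$ of Algorithm 2,
$$z/Q=(0.d_i\dots d_\ell1)_2,\qquad\text{where } d_j=b_j\oplus b_{i-1}.$$
This holds for $i=1$. Since $u$ is an integer, $g=\min(u,1)=[2z>Q]=d_i$, so $b_i$ is computed correctly.

If $d_i=0$, the update doubles $z$, which deletes the leading digit. If $d_i=1$, it replaces $z/Q$ by $2-2z/Q$. This deletes the leading digit and complements all remaining digits except the final 1. In both cases the new digits are $d_j\oplus d_i=b_j\oplus b_i$, which proves the claim.

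The node $Q$ is built once, and each iteration has constant size. □

A *switched circuit* is an acyclic circuit over the nonnegative integers. Each gate either adds two earlier nodes, possibly equal, or multiplies an earlier node by a *control bit*.

**Lemma 3.4.** *Consider a switched circuit with sources $0$ and $1$, with $g$ gates, depth $d$ and $t\ge1$ outputs, whose values are always below $2^\ell$. A unit network of size $O(g+t\ell)$ and depth $O(d+\ell)$ maps the control bits to the binary expansions of the outputs.*

*Proof.* Split the at most $g$ control bits into groups of $\ell$, padding the last group with zeros. Raise the groups in parallel by Lemma 3.2, in total size $O(g+\ell)$. Each gate now has constant cost by Fact 3.1. Finally, apply Lemma 3.3 to each output. □

The direct boolean simulation of the same switched circuit has size $O(g\ell)$. Our savings come from the difference between these two bounds.

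## 4. Unit Networks Multiply Integers and Matrices in Linear Size

**Theorem 4.1** (restatement of Theorem 1).

1. *The product of two $n$-bit integers is computed by a planar unit network of size $O(n)$.*
2. *The product of two $n\times n$ matrices with nonnegative $b$-bit entries is computed by a unit network of size $O(n^2(b+\log n))$.*

*Proof.* (1) Let the factors be $X=(x_1\dots x_n)_2$ and $Y=(y_1\dots y_n)_2$. The network has three phases.

- In $n$ stages, pack $X$ by Horner's rule and run the first loop of Algorithm 1 on $y_1,\dots,y_n$. This produces $H=4^n>X$.
- In $n$ stages, run the second loop. Start with $Z=0$, and when $Hy_i$ appears, set $Z:=2Z+\sigma(X+Hy_i-H)$. At the end, $Z=XY$.
- In $2n$ stages, unpack $Z$ by Algorithm 2 with $\ell=2n$ and $Q=2H$.

Each stage has constant size and passes constantly many values, including the constant 1, to the next stage. Each input bit is used in only one stage. Drawing the stages in consecutive strips therefore gives $O(n)$ crossings.

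At a crossing of values $u$ and $v$, copy both into new neurons and compute $c=\sigma(u+v)$. Then place $\sigma(c-u)=v$ on the side of $u$, and $\sigma(c-v)=u$ on the side of $v$. This is the usual planar crossover, with addition and subtraction in place of XOR. It removes the crossing at constant cost.

(2) Let the matrices be $A$ and $B$, and put $\beta=2b+\lceil\log n\rceil$. Use the input bits as control bits. A switched circuit computes each packed row
$$R_j=\sum_{l=1}^nB_{jl}\,2^{\beta(l-1)}$$
with $O(n\beta)$ gates, by Horner's rule. It then computes each $Z_i=\sum_jA_{ij}R_j$ with $O(nb)$ gates, by doubling and adding.

Every entry of $AB$ is below $2^\beta$, so the base-$2^\beta$ digits of $Z_i$ form row $i$ of $AB$. Apply Lemma 3.4 with $g=O(n^2\beta)$, $t=n$ and $\ell=n\beta$. □

Both bounds are linear in the number of output bits, and hence optimal. Lipton and Tarjan (1980) proved that every planar circuit multiplying two $n$-bit integers has size $\Omega(n^2)$. This gives the following.

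**Corollary 4.2.** *There are functions with planar networks of precision size $O(n)$ whose planar circuits have size $\Omega(n^2)$.*

## 5. Unit Networks Access Memory at Square-Root Cost

An *access* to a memory consists of an address, a write flag and a data bit. It returns the addressed bit, and overwrites that bit if the flag is set. It may depend on the results of earlier accesses.

For $r\ge2$ a power of two and $T\ge1$, define $\mathrm{Lookup}_{r,T}$ as follows. In round 0 it receives a table of $r^2$ bits. In each of the rounds $1,\dots,T$ it receives an address and outputs that entry of the table.

**Theorem 5.1** (restatement of Theorem 2).

1. *A causal unit network of size $O(r^2+Tr)$ loads a table of $r^2$ bits and performs $T$ accesses.*
2. *Suppose a deterministic word RAM computes $f$ on $n$-bit inputs in time $T\ge n$, with words of $O(\log T)$ bits and instructions that have circuits of size $\mathrm{polylog}\,T$. Then $f$ has a unit network of size $\tilde O(T^{3/2})$.*
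3. *Every causal circuit for $\mathrm{Lookup}_{r,T}$ has at least $Tr^2/2$ gates. Every causal ReLU network for it has $\Omega(r^2+Tr)$ edges, even with arbitrary real weights.*

Taking $T=r$ gives precision size $s=\Theta(r^2)$ and causal circuit size $\Omega(s^{3/2})$. The last statement shows that, for this task, real weights save only a constant factor over weights $\pm1$.

*Proof.* (1) Pack the table into integers $W_1,\dots,W_r$ of $r$ bits each, in size $O(r^2)$. An access takes five steps, each of size $O(r)$.

- Decode the row address into bits $c_1,\dots,c_r$, exactly one of which is 1.
- Raise these bits by Lemma 3.2, and compute $W=\sum_ic_iW_i$.
- Unpack $W$ by Lemma 3.3.
- Read, and possibly change, the addressed column with boolean gates. Pack the resulting row into $W'$.
- Set $W_i:=W_i-c_iW_i+c_iW'$ for every $i$.

(2) Store the memory cells that the machine touches in a binary trie whose nodes are allocated consecutively. The machine then uses $\tilde O(T)$ bits of memory and makes $\tilde O(T)$ single-bit accesses. Between accesses, its registers are updated by a circuit of polylogarithmic size. Apply (1) with $r=\tilde O(\sqrt T)$.

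(3) Let $G_t$ be the set of gates on paths from the address of round $t$ to the output of round $t$. It contains that output gate. The sets $G_t$ are disjoint, because a gate in $G_t\cap G_{t'}$ with $t<t'$ would give a path from address $t'$ to output $t$.

Fix all other addresses. A wire entering $G_t$ from outside either carries a bit of address $t$, or carries a value that depends only on the table. There are at most $2|G_t|$ wires of the second kind. Their values determine the answer at every address, and hence the whole table. So $2|G_t|\ge r^2$, and summing over $t$ gives the circuit bound.

For a network, define $G_t$ in the same way, and let $e_t$ count the edges that end in $G_t$. Absorb the values that depend only on the table into biases. As the table varies, a fixed architecture with at most $2e_t$ parameters and $e_t$ neurons shatters the $r^2$ addresses. A ReLU architecture with $W$ parameters and $U$ neurons has VC dimension $O(WU)$ (Bartlett et al., 2019). Hence $e_t=\Omega(r)$ for every $t$. Also, each of the $r^2$ table bits needs an outgoing edge. □

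## 6. The Gap Is at Most Quadratic, and This Is Tight under the $k$-Cycle Hypothesis

**Theorem 6.1** (restatement of Theorem 3).

1. *A function computed in precision size $s$ has circuits of size $O(s^2)$. A function computed by a unit network of size $s$ and depth $L$ has circuits of size $O(sL)$.*
2. *For fixed $k$ and every integer $1\le\lambda\le m$, $k$-Cycle has a unit network of size $\tilde O(m^2/\lambda)$ and depth $\tilde O(\lambda)$. It can be constructed in time $\tilde O(m^2/\lambda)$.*
3. *Let $0<\varepsilon<\alpha\le1$, and consider unit networks with boolean outputs, size at most $s$ and depth at most $s^\alpha$. Under the circuit version of Hypothesis 2.3, they do not all have circuits of size $O(s^{1+\alpha-\varepsilon})$. Under Hypothesis 2.3 itself, no algorithm evaluates them on a given boolean input in time $O(s^{1+\alpha-\varepsilon})$.*

**Overview of the construction.** Cycles are counted by the trace of a product of matrices, each of which can be applied to a vector in near-linear size. The usual way to obtain the trace applies the product to every basis vector. We apply it once, to a vector of powers of a large base, and shift the outputs so that all diagonal entries fall on the same digit. Horner's rule shares the cost of the shifts.

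A switched circuit with $N$ variable sources and $N$ outputs, which may also use the constant 0, computes a linear map $v\mapsto Mv$. The matrix $M$ depends on the control bits.

**Lemma 6.2** (trace). *Suppose this circuit has $g$ gates and depth $d$, and put $\beta=d+\lceil\log N\rceil+1$. For every integer $1\le\lambda\le N$, a unit network of size $O(gN/\lambda+N\beta)$ and depth $O((\lambda+\log N)\beta)$ maps the control bits to $\operatorname{tr}M$ in binary.*

*Proof.* By induction on depth, every node is a linear form in the sources, with nonnegative integer coefficients of sum at most $2^d$. Put $B=2^\beta$, and split the indices into $\lceil N/\lambda\rceil$ batches of size at most $\lambda$.

Consider a batch $i_0,\dots,i_{\mu-1}$. In a fresh copy of the circuit, feed $B^a$ to source $i_a$, and feed 0 to the sources outside the batch. One chain of at most $\mu\beta$ doublings supplies all these powers. Output $i_b$ then equals $y_b=\sum_aM_{i_bi_a}B^a$. With $O(\mu\beta)$ more gates, Horner's rule gives
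$$Z=\sum_{b=0}^{\mu-1}B^{\mu-1-b}y_b=\sum_{a,b}M_{i_bi_a}B^{\mu-1+a-b}.$$

The total coefficient of each power of $B$ is at most $\mu2^d<B$, so there are no carries. Therefore the digit of $B^{\mu-1}$ in $Z$ is $\sum_aM_{i_ai_a}$.

All values are below $B^{2\lambda}$. Lemma 3.4, with $t=1$ and $\ell=2\lambda\beta$, computes this digit in size $O(g+\lambda\beta)$ and depth $O(\lambda\beta)$. Process the batches in parallel. Since $\operatorname{tr}M<B$, a balanced tree of $\beta$-bit boolean adders sums their results within the stated bounds. □

In $k$-Cycle the graph is part of the input, so the wiring cannot depend on it. The next lemma handles this by standard oblivious routing.

**Lemma 6.3.** *For a list of $m$ arcs, let $A_{fe}=[\mathrm{head}(e)=\mathrm{tail}(f)]$. The map $v\mapsto Av$ has a switched circuit of size $O(m\log^2m)$ and depth $O(\log^2m)$ whose wiring depends only on $m$. Its control bits are computed from the list by a boolean circuit of size $\tilde O(m)$ and polylogarithmic depth.*

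*Proof.* For each arc $e$, create two records of the form (key, tag, value):
$$(\mathrm{head}(e),0,v_e)\qquad\text{and}\qquad(\mathrm{tail}(e),1,0).$$
Sort the records by key and then by tag with the network of Batcher (1968). Keys and tags are handled by the boolean circuit. The outcome $c$ of a comparator and its negation $\bar c$ act on the values by $(u,v)\mapsto(\bar cu+cv,\ cu+\bar cv)$.

Let $u_i$ be the value in sorted position $i$. For $j=0,\dots,\lceil\log2m\rceil-1$, update all positions $i>2^j$ simultaneously by
$$u_i:=u_i+[\mathrm{key}_i=\mathrm{key}_{i-2^j}]\,u_{i-2^j}.$$
Equal keys are consecutive. So after step $j$, the value $u_i$ is the sum of the initial values with the same key in positions $(i-2^{j+1},i]$. At the end, the tag-1 record of arc $f$ holds $(Av)_f$. Repeating the swaps in reverse order returns each record to its original position. □

*Proof of Theorem 6.1.* (1) Fix an input. Expanding through the active neurons writes the value of each neuron as a sum, over some paths from the sources, of the products of their weights. The same holds for every partial sum of its weighted inputs. Distinct paths have distinct edge sets, so all these numbers have absolute value at most
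$$\prod_e(1+|p_e|)\le2^s.$$
They become integers when multiplied by $D=\prod_eq_e\le2^s$; compare Lemma 6.2 of He and Papakonstantinou (2024).

Store $D$ times each value, using $O(s)$ bits. Suppose edge $e$ contributes $s_e$ to the precision size. Multiplying by $p_e$, dividing exactly by $q_e$ and adding take $O(s\cdot s_e)$ gates by the school methods. Applying $\sigma$, or testing an output for zero, takes $O(s)$ gates. The total is $O(s^2)$.

In a unit network of depth $L$, all values are integers in $[0,2^L]$, so each neuron takes $O(L)$ gates.

(2) We use a simple deterministic form of color coding (Alon et al., 1995). Choose $k-1$ bit positions, with repetition allowed, and $k$ distinct patterns $\pi_0,\dots,\pi_{k-1}\in\{0,1\}^{k-1}$. Give a vertex color $j$ if its name shows $\pi_j$ in these positions. There are $O(\log^{k-1}m)$ such partial colorings.

For one coloring, let $D_j$ be the diagonal matrix with entries $[\mathrm{tail}(e)\text{ has color }j]$. Then
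$$\operatorname{tr}(AD_{k-1}\cdots AD_1AD_0)$$
counts the closed walks $e_0,\dots,e_{k-1}$ in which the tail of $e_j$ has color $j$. Every such walk is a simple $k$-cycle.

Conversely, any $k$ distinct names are separated by some $k-1$ positions: keep adding a position that splits a class of names not yet separated. So every simple $k$-cycle is counted under some coloring.

By Lemma 6.3, the matrix product has a switched circuit of size $O(m\log^2m)$ and depth $O(\log^2m)$. Compute its control bits using Fact 3.1, and apply Lemma 6.2 with $N=m$ to each coloring. Output 1 if some trace is nonzero. The size is $\tilde O(m^2/\lambda)$ and the depth is $\tilde O(\lambda)$. Every part is explicit and can be listed in polylogarithmic time per edge.

(3) Fix any $k$, and set
$$\lambda=\lceil m^{2\alpha/(1+\alpha)}\rceil,\qquad s=\lceil m^{2/(1+\alpha)}\log^cm\rceil.$$
For a large enough constant $c=c(k,\alpha)$ and all large $m$, the network of (2) has size at most $s$ and depth at most $s^\alpha$. Moreover,
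$$s^{1+\alpha-\varepsilon}=\tilde O\big(m^{2-2\varepsilon/(1+\alpha)}\big)=O(m^{2-\varepsilon/2}).$$
Circuits of size $O(s^{1+\alpha-\varepsilon})$ would thus solve $k$-Cycle in size $O(m^{2-\varepsilon/2})$ for every $k$. This contradicts the circuit version of the hypothesis. The network is constructed in time $\tilde O(s)$, so an evaluation algorithm with the stated running time would contradict Hypothesis 2.3 in the same way. □

The trace lemma also applies to NP-hard problems. The input of Max-$h$-SAT has one bit for each possible clause with at most $h$ literals on $n$ variables, indicating whether that clause is present. The output is the largest number of present clauses satisfied by one assignment. The idea of placing the variables on a circle comes from Lincoln et al. (2018).

**Corollary 6.4.** *For fixed $h\ge2$, Max-$h$-SAT has unit networks of size $2^{(1-1/h)n}\mathrm{poly}(n)$.*

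*Proof.* Place the variables on a circle of length $n$. The variables of a clause cut the circle into at most $h$ arcs, one of which has length at least $\lceil n/h\rceil$. They therefore lie in a window of $w=n-\lceil n/h\rceil+1$ consecutive positions. Assign each possible clause to one such window.

Index matrices by $\{0,1\}^w$, and let $R_{u'u}=[u'_1\dots u'_{w-1}=u_2\dots u_w]$. Let $a_i(u)$ count the present clauses that are assigned to the window starting at $i$ and are satisfied by $u$. Let $E_i$ be the diagonal matrix with entries $2^{(n+1)a_i(u)}$.

The matrix $R$ costs one addition per coordinate. To apply $E_i$ at coordinate $u$, go through the possible clauses of window $i$ that $u$ satisfies. For each, perform $v:=\bar cv+c\,2^{n+1}v$, where $c$ indicates that the clause is present. Thus $RE_n\cdots RE_1$ has a switched circuit of size $2^w\mathrm{poly}(n)$ and depth $\mathrm{poly}(n)$.

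Closed walks of length $n$ under $R$ correspond bijectively to assignments $z\in\{0,1\}^n$. Writing $\mathrm{sat}(z)$ for the number of present clauses that $z$ satisfies, we get
$$\operatorname{tr}(RE_n\cdots RE_1)=\sum_z2^{(n+1)\mathrm{sat}(z)}.$$
If the optimum is $a$, this number lies between $2^{(n+1)a}$ and $2^{(n+1)a+n}$. So the position of its leading bit determines $a$. Apply Lemma 6.2 with $\lambda=N=2^w$. □

For $h=2$ the exponent is $n/2$. The algorithm of Williams (2005) has exponent $\omega n/3\ge2n/3$, where $\omega$ is the exponent of matrix multiplication. For $h=3$ we know of no algorithm or circuit of cost $(2-\varepsilon)^n$. If Max-3-SAT needs circuits of size $2^{n-o(n)}$, then the gap has exponent at least $3/2$, with no assumption about cycles.

**Remark.** A network of precision size $s$, together with its input, can be written in $N=O(s\log s)$ bits. Evaluating it is a polynomial-time function of these bits. If that function has circuits of size $N^{1+o(1)}$, then hardwiring the network gives circuits of size $s^{1+o(1)}$. So an unconditional polynomial gap would prove a lower bound of $N^{1+\Omega(1)}$ for a polynomial-time function.

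## 7. Open Questions

1. Does the Strong Exponential Time Hypothesis, in its circuit version, imply a polynomial gap? The saving in Corollary 6.4 vanishes as $h$ grows.
2. Does every function of precision size $s$ have a unit network of size $\tilde O(s)$?
3. Can a polynomial gap occur at polylogarithmic depth? Theorem 6.1 excludes this for unit networks, but not for networks with a few very long weights.
4. Can the exponent $3/2$ for simulating RAMs be lowered? By Theorem 5.1, a better causal memory cannot achieve this.

## Impact Statement

This work is theoretical, and we foresee no direct societal consequences.
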